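# Influence Diagram Bandits under the Uniform Prior: Learnable with Two Parents per Node, Hard with a Large Constant Number

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence diagram bandit describes a structured bandit by a Bayesian network with decision nodes. The regret bound introduced with this model does not apply when the reward depends on parameters of nodes that stay latent. We study this case when all parameters are unknown, independent, and uniform, and the reward is a weighted average of observed nodes.

If every node has at most two parents, exact Thompson sampling has $n$-step Bayes regret at most $L^{14/13}n^{25/26}$, where $L$ is the number of items. This bound does not depend on the size of the diagram. For a larger constant number of parents, we construct diagrams with $N$ nodes in which the best action earns at least $1-\varepsilon$ in expectation, but no algorithm averages more than $1/2+\varepsilon$ in the first $\exp(\Omega(\sqrt N))$ rounds. On the hardest trees with $s$ parameters, the time needed to reach a small constant average regret lies between $s^{\Omega(\log s/\log\log s)}$ and $s^{O(\log s)}$.

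## 1. Introduction

Many structured bandits can be written as graphical models in which the learner controls some of the nodes. Yu et al. (2020) formalized this view as the *influence diagram bandit*. They proposed Thompson sampling from a product of Beta priors, called `idTS`, and bounded its Bayes regret in terms of the number of parameters instead of the exponentially larger number of actions.

That bound leaves out the latent nodes that motivate the framework. Its Assumption 2 charges each parameter in proportion to the probability that a sample of it is observed or exactly inferred. The reward therefore cannot depend on the parameters of a node that stays hidden. Its Assumption 1, monotonicity, also fails when an unknown table can negate a parent. This raises a basic question: *under the prior that the algorithm uses, can a diagram with latent nodes be learned in polynomially many rounds?*

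Worst-case lower bounds do not answer this question. They rely on combination locks, whose tables are set by hand and have negligible prior probability. Random tables add noise and leak information at every node, so one may expect typical diagrams to be easy.

We show that the answer depends on the number of parents. With two parents, the noise suppresses high-order interactions between decisions. With many parents, decisions can select rows of a table, and a large random table contains rows that implement reliable logic. Maximizing over actions then finds a lock inside typical parameters.

We prove three results. In each, the parameters are unknown and drawn independently, and the reward is a weighted average of observed nodes.

First, under the uniform prior, `idTS` has sublinear Bayes regret in every diagram with at most two parents per node. The bound is independent of the numbers of nodes, table entries, and decisions (Theorem 1).

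Second, for every Beta prior there are diagrams of bounded in-degree in which no algorithm does noticeably better than ignoring its feedback for $\exp(\Omega(\sqrt N))$ rounds (Theorem 2). This is our main result.

Third, under the uniform prior, trees of any fixed in-degree are learnable in polynomial time. Over all trees, a quasi-polynomial number of rounds is both necessary and sufficient (Theorem 3).

## 2. Background

### 2.1 Influence Diagrams

We use the model of Yu et al. (2020). A known directed acyclic graph has $K$ decision nodes and $N$ binary stochastic nodes, each of which is observed or latent. An action $a\in[L]^K$ assigns one of $L\ge2$ items to each decision node, with repetition allowed.

Decision node $k$ has one child, which has no other parent. We call this child a *coin*. It is Bernoulli with mean $\mu_{a_k}$.

The other stochastic nodes are *table nodes*. A table node $v$ is Bernoulli with mean $\theta_{v,x}$ when its parents $\mathsf{par}(v)$ take the value $x$. The *in-degree* is $\Delta=\max_v|\mathsf{par}(v)|$, and there are $d=\sum_v2^{|\mathsf{par}(v)|}$ table entries, where the sum is over table nodes. The parameter $\theta\in[0,1]^{d+L}$ consists of these entries and $\mu$.

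### 2.2 Simple Example

Let $L=2$ and $\mu=(0,1)$, and call the coins $Z_1,\dots,Z_K$. For a secret $z\in\{0,1\}^K$, put $H_0=1$ and $H_k=H_{k-1}\mathbf 1\{Z_k=z_k\}$. Only $H_K$ is observed, and it is the reward. If $z$ is uniform, finding a rewarding action takes $\Omega(2^K)$ rounds.

This lock is a tree of in-degree two. Hence neither of our upper bounds can hold for arbitrary priors.

## 3. Influence Diagram Bandits under a Product Prior

The $d+L$ coordinates of the true parameter $\theta_*$ are drawn independently from one Beta distribution. This distribution is uniform unless we say otherwise. No table is known in advance or shared between nodes.

At time $t$, the learner chooses $a_t$, all nodes are drawn afresh, and the learner sees the observed nodes $X_v$. The reward is $\sum_v\rho_vX_v$, with known weights $\rho_v\ge0$ that sum to one. Up to scaling, all example rewards of Yu et al. (2020) have this form.

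Let $r(a,\theta)$ be the expected reward and let $a^*$ maximize $r(\cdot,\theta_*)$. The Bayes regret is
$$R_B(n)=\mathbb E\sum_{t=1}^n\big[r(a^*,\theta_*)-r(a_t,\theta_*)\big].$$

The expected reward is affine in each of the $K$ coin means separately. So some optimal action uses only two items, those with the largest and smallest means. Ties are broken by a fixed rule in favor of such an action.

## 4. Algorithms

### 4.1 Thompson Sampling

At time $t$, `idTS` draws $\theta_t$ from the exact posterior given the history $\mathcal H_{t-1}$, and plays the optimal action for $\theta_t$. We analyze its regret and make no claim about its running time.

### 4.2 An Algorithm for Trees

A diagram is a *tree* if every stochastic node has exactly one child, except for an observed root $Y$, which is the reward. The *depth* of a node is its distance to $Y$. A *partial action* at $v$ assigns items to the decisions that are ancestors of $v$. We *pad* it by assigning item 1 to all other decisions.

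**Algorithm 1.** The inputs are integers $D$ and $m$.

1. Visit the stochastic nodes $v$ of depth at most $D$, deepest first, and carry out steps 2–4 at each.
2. Form the candidate partial actions at $v$.
   - For a coin, take the $L$ items.
   - For a table node of depth $D$, take only the partial action that uses item 1 everywhere.
   - For any other table node, take all combinations of one stored partial action per parent.
3. Pad each candidate and play it $m$ times.
4. Store the candidates with the largest and the smallest average reward.
5. In all remaining rounds, play the candidate at $Y$ that had the largest average reward.

## 5. Regret Bounds

### 5.1 Two Parents per Node

**Theorem 1.** *Under the uniform prior, in every diagram with $\Delta\le2$ and for every $n$, `idTS` satisfies*
$$R_B(n)\le L^{14/13}\,n^{25/26}.$$

The proof is in Appendix A. It expands each observed mean in Fourier characters of the decisions. Although there are exponentially many characters, their effective number has a bound that holds uniformly over graphs.

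The graph may have any depth, any treewidth, and any set of latent nodes. The four example graphs of Yu et al. (2020), for the cascade, position-based, semi-bandit, and rank-1 models, all have in-degree at most two. Theorem 1 covers these graphs with all tables drawn from the prior.

Our rate in $n$ is slower than their $\tilde O(\sqrt n)$, and we do not claim that it is tight. In exchange, we need neither of their assumptions, and $d$ does not appear in the bound.

### 5.2 Bounded In-Degree

**Theorem 2.** *Fix a Beta prior with mean $b$, and let $0<\varepsilon<(1-b)/2$. There are constants $\Delta_0$, $L$, and $c_0>0$ with the following property. For every large $N$, there is a diagram with at most $N$ stochastic nodes, in-degree at most $\Delta_0$, and $L$ items, whose only observed node is the reward, such that:*

1. *$\mathbb E\,r(a^*,\theta_*)\ge1-\varepsilon$.*
2. *For $n\le\exp(c_0\sqrt N)$, every algorithm has expected total reward at most $(b+\varepsilon)n$.*

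*Hence $R_B(n)\ge(1-b-2\varepsilon)n$ in this range. With the same graphs and only two items, $R_B(n)=\Omega(n)$ in the same range.*

The proof is in Appendices B and C. Any fixed action has expected reward exactly $b$ in these diagrams, so the feedback is almost worthless. Since $d+L=O(N)$, no algorithm has a general guarantee of the form $\mathrm{poly}(d+L)\,n^{1-c}$ with $c>0$. The constant $\Delta_0$ that we obtain is very large.

The diagram has about $\sqrt N$ layers of about $\sqrt N$ gates, and it has two stable regimes.

- In the *ordered* regime, almost all gates output ones. Well-chosen decisions select table rows that correct errors, so the order reaches the reward node.
- In the *disordered* regime, almost all gates output fresh noise. No choice of decisions restores order, and the first layer is forgotten exponentially fast.

Entering the ordered regime requires knowledge of the first layer, which the disordered regime hides. The lower bound holds even if all other parameters are revealed to the learner.

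### 5.3 Trees

Planning on a tree takes linear time by dynamic programming. Even there, learning need not be polynomial in the number of parameters.

**Theorem 3.** *Consider trees under the uniform prior, and write $s=d+L$.*

*(a) There is an absolute constant $C$ such that, for every tree with $\Delta\ge1$ and every $\varepsilon\in(0,1/2)$, Algorithm 1 with suitable inputs satisfies*
$$R_B(n)\le\varepsilon n+L\log(2L)\,(2N/\varepsilon)^{C\Delta}.$$
*The second term is $s^{O(\log(s/\varepsilon))}$.*

*(b) There are a constant $c_1>0$ and trees with $s\to\infty$, in which only the root is observed, such that every algorithm has $R_B(n)\ge(1/2-o(1))n$ for all $n\le s^{c_1\log s/\log\log s}$.*

The proof is in Appendix D. For constant $\varepsilon$, the two exponents differ by a factor of $O(\log\log s)$.

## 6. Related Work

The closest work is Yu et al. (2020), whose model and algorithm we analyze. In causal bandits, Lu et al. (2020) assume that the distribution of the reward's parents is known. Zhang and Bareinboim (2020, 2022) allow hidden confounders, with bounds that can be exponential in the size of a confounded component. Elahi et al. (2026) bound the Bayes regret of Thompson sampling in terms of the number of interventions.

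In partially observed reinforcement learning, polynomial guarantees are known when observations reveal the latent state in a well-conditioned way (Liu et al., 2022; Altabaa and Yang, 2024), and when there are few static latent contexts (Kwon et al., 2024). Exponential lower bounds use hand-built locks (Krishnamurthy et al., 2016). To our knowledge, Theorem 2 is the first superpolynomial lower bound for influence diagram bandits in which only the graph is designed and all parameters are independent and uniform.

Generic or perturbed parameters make hidden Markov models easier to estimate (Huang et al., 2016; Bhaskara et al., 2019). Sharan et al. (2017) give a lower bound for estimating certain hidden Markov models with random transitions. Hardness of estimation does not imply high regret, because parameters that are hard to see may be irrelevant to the reward. In Theorem 2, they are nearly invisible and also necessary for earning a high reward.

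Several of our tools are borrowed. The orthogonal path expansion in Appendix A is a classical analogue of the Pauli path expansion for noisy random quantum circuits (Aharonov et al., 2023). The decoupling step is a regularized form of the argument of Russo and Van Roy (2016); see also Zhang (2022). The prediction step is the usual analysis of least mean squares (Cesa-Bianchi et al., 1996).

Appendix C uses error correction by layers of noisy gates (von Neumann, 1956; Pippenger, 1985), cluster counting in the spirit of Toom (1980), and a disagreement coupling (van den Berg and Maes, 1994). Its new ingredient is a gate made of random tables that can preserve order but cannot create it. Algorithm 1 is related to the test paths of Angluin et al. (2009).

## 7. Conclusions

Independent uniform parameters make every diagram of in-degree two learnable by Thompson sampling at a rate that ignores its size. They do not make all diagrams of bounded in-degree polynomially learnable, or even all trees. A general polynomial guarantee for latent nodes therefore needs a structural assumption, even under this prior.

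We have not determined the smallest in-degree at which hardness appears, the best exponent in Theorem 1, or whether $\sqrt N$ is optimal in Theorem 2. We also do not know whether `idTS` matches Algorithm 1 on trees.

## A. Proof for Theorem 1

Code node values as $\pm1$, and write $\chi_S$ for the product of the nodes in $S$. Fix an observed node $Y$ and let $f(a)=\mathbb E[Y\mid\theta_*,a]$. We show that
$$\mathbb E\sum_{t=1}^n\big[f(a^*)-f(a_t)\big]\le2L^{14/13}n^{25/26}.\tag{1}$$
The theorem follows by halving (1) and averaging over $Y$ with the weights $\rho$.

Put $p=11/13$, so that $(11/3)^p\ge3$. For a pair of items $\pi=\{i,i'\}$ with $i<i'$ and an action $a\in\pi^K$, let $\sigma_k(a)=1$ if $a_k=i$ and $\sigma_k(a)=-1$ otherwise. Let $\sigma_U=\prod_{k\in U}\sigma_k$.

**Lemma 1.** *There are a family $\mathcal S$ of subsets of $[K]$ and weights $w_U\in(0,1]$, depending only on the graph and $Y$, such that $\sum_{U\in\mathcal S}w_U^p\le2$ and, for every pair $\pi$,*
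$$f(a)=\sum_{U\in\mathcal S}h^\pi_U\sigma_U(a)\quad\text{on }\pi^K,\qquad\mathbb E\sum_{U\in\mathcal S}\frac{(h^\pi_U)^2}{w_U}\le1.$$

**Proof.** *Expansion.* For a table node $v$ with $q\le2$ parents, write
$$\mathbb E[v\mid\mathsf{par}(v),\theta_*]=\sum_{T\subseteq\mathsf{par}(v)}g_v(T)\chi_T.$$
The numbers $2\theta_{v,x}-1$ are independent, centered, and have variance $1/3$. Therefore
$$\mathbb E\,g_v(T)g_v(T')=\frac{\mathbf 1\{T=T'\}}{3\cdot2^q}.\tag{2}$$

Fix a topological order with the coins first. A *run* starts from $S=\{Y\}$. While $S$ contains a table node, the run takes the last such node $v$, chooses $T_v\subseteq\mathsf{par}(v)$, and replaces $S$ by the symmetric difference $(S\setminus\{v\})\triangle T_v$. This step is *live* if $T_v\ne\emptyset$.

For a run $\omega$, let $g_\omega=\prod_v g_v(T_v)$, where the product is over its steps. Let $\ell(\omega)$ be its number of live steps and $S(\omega)\subseteq[K]$ its final set of coins.

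At each step, the other members of $S$ precede $v$, so we may replace $v$ by its conditional mean in $\mathbb E[\chi_S\mid\theta_*,a]$. This gives
$$f(a)=\sum_\omega g_\omega\prod_{k\in S(\omega)}(2\mu_{a_k}-1).\tag{3}$$

A run processes each node at most once, and two distinct runs first differ by choosing different sets at the same node. By (2) and independence of the tables, the variables $g_\omega$ are orthogonal. Moreover,
$$\sum_\omega\mathbb E[g_\omega^2]\,(11/3)^{\ell(\omega)}\le1.\tag{4}$$
Indeed, each summand is a product with one factor per step. The factors available at a step sum to $\big(1+\tfrac{11}{3}(2^q-1)\big)/(3\cdot2^q)$, which equals $1/3$, $7/9$, and $1$ for $q=0,1,2$.

*Weights.* Let $\mathcal S$ consist of $\emptyset$ and the final sets of runs whose steps are all live. For nonempty $U\in\mathcal S$, let $m(U)$ be the least length of such a run ending in $U$. Put $m(\emptyset)=0$ and $w_U=(11/3)^{-m(U)}$.

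There are at most three live choices per step, and no complete run is a prefix of another. Kraft's inequality gives
$$\sum_{U\in\mathcal S}w_U^p\le1+\sum_{U\ne\emptyset}3^{-m(U)}\le2.$$

*Pruning.* We claim that
$$U\subseteq S(\omega)\quad\Longrightarrow\quad U\in\mathcal S\ \text{ and }\ m(U)\le\ell(\omega).\tag{5}$$
This is immediate if $U=\emptyset$ or $Y$ is a coin, so suppose otherwise.

Encode a run by the edge set $\mathcal E=\{(u,v):u\in T_v\}$. Call $v$ *active* if its out-degree in $\mathcal E$ plus $\mathbf 1\{v=Y\}$ is odd. By reverse induction on the order, a set of edges between stochastic nodes encodes a run exactly when every node with an incoming edge is active. The steps of that run are the active table nodes, its live steps are the nodes with an incoming edge, and its final set consists of the active coins.

Suppose that $u\notin U\cup\{Y\}$ is active and has no incoming edge. Delete one of its outgoing edges. Then $u$ becomes inactive and no other node changes status. The new edge set still encodes a run, and the number of live steps does not increase.

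Repeat until no such $u$ remains. The final set is now $U$, and every step other than $Y$ is live. Since $U\neq\emptyset$, some edge remains. The last node with an incoming edge is active and has no outgoing edge, so it is $Y$. Thus $Y$ is live too, which proves (5).

*Coefficients.* On $\pi^K$ we have $2\mu_{a_k}-1=\alpha+\beta\sigma_k(a)$, where $\alpha,\beta$ depend only on $\mu$ and $\pi$, and $\alpha^2+\beta^2\le1$. By (3),
$$h^\pi_U=\sum_{\omega:\,S(\omega)\supseteq U}g_\omega\,\alpha^{|S(\omega)\setminus U|}\beta^{|U|}.$$
The tables are independent of $\mu$. Orthogonality, (5), and (4) therefore give
$$\mathbb E\Big[\sum_U\frac{(h^\pi_U)^2}{w_U}\,\Big|\,\mu\Big]\le\sum_\omega\mathbb E[g_\omega^2]\,(11/3)^{\ell(\omega)}(\alpha^2+\beta^2)^{|S(\omega)|}\le1.$$
**q.e.d.**

**Linearization.** Assign to each action $a$ with at most two distinct items a pair $\pi(a)$ that contains them. Define vectors indexed by $(\pi,U)$:
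$$\phi(a)_{\pi,U}=\mathbf 1\{\pi=\pi(a)\}\sqrt{w_U}\,\sigma_U(a),\qquad\xi_{\pi,U}=h^\pi_U/\sqrt{w_U}.$$
Then $f(a)=\langle\xi,\phi(a)\rangle$, $\|\phi(a)\|^2\le2$, and $\mathbb E\|\xi\|^2\le L^2/2$.

Let $\mathbb E_t$ denote expectation given $\mathcal H_{t-1}$, and put $\bar\xi_t=\mathbb E_t\xi$. Given $\mathcal H_{t-1}$, the action $a_t$ is independent of $\theta_*$ and has the law of $a^*$.

**Prediction error.** Let $e_t=\mathbb E\langle\xi-\bar\xi_t,\phi(a_t)\rangle^2$. We show that
$$\sum_{t=1}^ne_t\le2L\sqrt n.\tag{6}$$
Since $e_t\le1$, we may assume that $n\ge L^2$. Put $\eta=L/(2\sqrt n)\le1/2$, and let $Y_t$ be the value of $Y$ at time $t$. Define $\hat\xi_1=0$ and
$$\hat\xi_{t+1}=\hat\xi_t+\eta\big(Y_t-\langle\hat\xi_t,\phi(a_t)\rangle\big)\phi(a_t).$$
Let $\hat e_t=\mathbb E\langle\xi-\hat\xi_t,\phi(a_t)\rangle^2$. The posterior mean minimizes squared error, so $e_t\le\hat e_t$. Expanding the square gives
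$$\mathbb E\|\xi-\hat\xi_{t+1}\|^2\le\mathbb E\|\xi-\hat\xi_t\|^2-2\eta\hat e_t+2\eta^2(\hat e_t+1).$$
Summing over $t$ yields $\eta\sum_t\hat e_t\le L^2/2+2\eta^2n$, which proves (6).

**Decoupling.** Let $\Sigma_t=\mathbb E_t\,\phi(a^*)\phi(a^*)^\top$ and $M_t=\Sigma_t+\lambda I$, where $\lambda=4/(L\sqrt n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t[f(a^*)-f(a_t)]=\mathbb E_t\langle\xi-\bar\xi_t,\phi(a^*)\rangle\le\sqrt{\mathbb E_t\|\xi-\bar\xi_t\|_{M_t}^2}\,\sqrt{\operatorname{tr}(\Sigma_tM_t^{-1})}.$$
For the first factor, $\mathbb E\|\xi-\bar\xi_t\|_{M_t}^2\le e_t+\lambda L^2/2$.

For the second factor, let $P_\pi=\mathbb P(\pi(a^*)=\pi\mid\mathcal H_{t-1})$. The diagonal entries of $\Sigma_t$ are $P_\pi w_U$. In the semidefinite order, $\Sigma_tM_t^{-1}$ is at most $I$ and at most $\Sigma_t/\lambda$. Using $\min(1,x)\le x^p$ and concavity, we get
$$\operatorname{tr}(\Sigma_tM_t^{-1})\le\sum_{\pi,U}\Big(\frac{P_\pi w_U}{\lambda}\Big)^p\le2\lambda^{-p}(L^2/2)^{1-p}\le L^{2-p}n^{p/2}.$$
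By (6), $\sum_t(e_t+\lambda L^2/2)\le4L\sqrt n$. A further application of Cauchy–Schwarz bounds the left side of (1) by
$$\sqrt{n\cdot4L\sqrt n\cdot L^{2-p}n^{p/2}}=2L^{14/13}n^{25/26}.$$
**q.e.d.**

## B. A Lemma for Both Lower Bounds

Suppose that $Y\in\{0,1\}$ is the reward and the only observed node. Split the table entries into two sets, $\theta^0$ and $\theta^1$, and let $\mathbb E_0$ average over $\theta^0$ alone.

For a vector $c$ of coin values, let $F(c)=\mathbb P(Y=1\mid\text{coins}=c,\theta_*)$. This does not depend on $\mu$ or on the action. Define two functions of $\theta^1$:
$$M=\max_c\mathbb E_0F(c),\qquad\delta=\max_c\mathbb E_0\big|F(c)-\mathbb E_0F(c)\big|.$$

**Lemma 2.** *For every algorithm, the expected total reward in $n$ rounds, given $\mu$, is at most $n\,\mathbb EM+n^2\,\mathbb E\delta$. This holds even if the algorithm is told $\theta^1$ and $\mu$.*

**Proof.** Condition on $\theta^1$ and $\mu$, and put $\bar r(a)=\mathbb E_0r(a,\theta_*)$. The value $r(a,\theta_*)$ is an average of the numbers $F(c)$, with weights that do not depend on $\theta^0$. Hence $\bar r(a)\le M$ and $\mathbb E_0|r(a,\theta_*)-\bar r(a)|\le\delta$ for every $a$.

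Run the algorithm in a fictitious environment where action $a$ returns $\mathrm{Ber}(\bar r(a))$. Its actions $\bar a_t$ are independent of $\theta^0$, and its expected total reward is at most $nM$.

Couple this run with the real one by sharing the algorithm's randomness and one uniform variable per round. The runs separate with probability at most $\sum_t\mathbb E|r(\bar a_t,\theta_*)-\bar r(\bar a_t)|\le n\delta$. If they separate, their total rewards differ by at most $n$. **q.e.d.**

## C. Proof for Theorem 2

Fix an integer $j\ge7$ with $\max(b,1-b)^j\le2^{-7}$. A *block* is a vector in $\{0,1\}^\ell$. Write $\mathbf 1$ for the all-ones block and $\nu=\mathrm{Ber}(b)^{\otimes\ell}$.

### C.1 A Gate Made of Random Tables

A *gate* is a finite diagram with $j$ input blocks, its own decisions and coins, and one output block.

**Lemma 3.** *For every $\eta>0$, there are a block length $\ell$ and a gate that has both of the following properties with probability at least $1-\eta$ over its tables.*

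*(G1) For some values of the coins, the output is $\mathbf 1$ with probability at least $1-\eta$ whenever at most three input blocks differ from $\mathbf 1$.*

*(G2) For all values $c$ of the coins, there is a set $E_c$ of inputs with $\nu^{\otimes j}(E_c)\le\eta$ such that the following holds. If $x\notin E_c$ and $x'$ differs from $x$ in at most three blocks, then the output law at $x'$ is pointwise at least $(1-\eta)\nu$.*

We call a gate with both properties *sound*.

**Proof.** We let $\ell\to\infty$, with $j$ and the prior fixed. Let $\vartheta$ be a draw from the prior. Then
$$\gamma=\mathbb E[\vartheta^2+(1-\vartheta)^2]<1,$$
and there is a constant $C_0$ such that $\mathbb P(\vartheta\ge1-u)\ge u^{C_0}$ for all small $u>0$. Put $u=\ell^{-3}$ and $m=\ell8^\ell$. Let $h=O(\ell)$ be the least integer with $\gamma^h\le16^{-j\ell}$.

The gate consists of $\ell$ disjoint *units*, one per output bit. A unit has $h$ hidden nodes and one output node. The parents of a hidden node are all $j\ell$ input bits and $m$ private coins. The parents of the output node are the $h$ hidden nodes and $m$ private coins. A unit thus has $k=(h+1)m=O(\ell^28^\ell)$ coins.

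*Property (G1).* Let $T$ be the set of inputs with at most three blocks different from $\mathbf 1$, so that $|T|\le j^38^\ell$. For a fixed value of a hidden node's coins, all of its entries indexed by $T$ are at least $1-u$ with probability at least $u^{C_0|T|}$. This is at least $2^{-m/2}$ for large $\ell$.

The $2^m$ coin values use disjoint entries. So one of them succeeds, except with probability at most $\exp(-2^{m/2})$. The same holds for an output node and its single entry at the all-ones hidden vector.

The gate has $O(\ell^2)$ table nodes. With probability $1-o(1)$, all of them have successful coin values. With these values, the output on any input in $T$ is $\mathbf 1$ with probability $1-O(\ell^2u)=1-o(1)$.

*Property (G2).* Fix a unit. Given its coin values $c$ and an input $x$, its hidden vector has a product law $P_{c,x}$. The collision probability $\sum_yP_{c,x}(y)^2$ has expectation $\gamma^h$ over the tables.

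Call $x$ *exceptional for $c$* if this collision probability exceeds $4^{-j\ell}$. By Markov's inequality, this has probability at most $4^{-j\ell}$. For fixed $c$, these events are independent over $x$, because they involve disjoint entries. The probability that some $c$ has $k$ or more exceptional inputs is therefore at most
$$2^k\cdot2^{j\ell k}\cdot4^{-j\ell k}=2^{-k(j\ell-1)}=o(1/\ell).$$

Now condition on the hidden tables. The mean of the output bit is $\sum_yP_{c,x}(y)\theta_{\mathrm{out},(y,c)}$, a weighted average of independent entries with mean $b$. If $x$ is not exceptional for $c$, Hoeffding's inequality shows that this average differs from $b$ by more than $u$ with probability at most $2\exp(-2u^24^{j\ell})$. Summed over all $2^{k+j\ell}$ pairs $(c,x)$, this is $o(1/\ell)$.

Take a union bound over the units. With probability $1-o(1)$, for every value $c$ of the gate's coins there are at most $\ell k$ inputs that are exceptional for some unit. At every other input, the output bits are independent and have means within $u$ of $b$. Their joint law is then at least
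$$\Big(1-\frac{u}{\min(b,1-b)}\Big)^\ell\nu=(1-o(1))\nu.$$

Let $E_c$ consist of the inputs that differ from an exceptional input in at most three blocks. Then $|E_c|\le\ell k\cdot j^38^\ell=O(\ell^32^{6\ell})$. Each input has $\nu^{\otimes j}$-mass at most $2^{-7\ell}$, so $\nu^{\otimes j}(E_c)=o(1)$. **q.e.d.**

### C.2 Wiring

**Lemma 4.** *Let $\zeta=1/(8e^3j^8)$ and let $W$ be a multiple of $j$. There are $j$-element sets $\Gamma(1),\dots,\Gamma(W)\subseteq[W]$, with each element in exactly $j$ of them, such that*
$$\#\{i:|\Gamma(i)\cap B|\ge4\}\le|B|/2\qquad\text{whenever }|B|\le\zeta W.\tag{7}$$

**Proof.** Split $[W]$ into $j$ equal groups. For each group, independently draw a uniform $j$-to-one map from $[W]$ onto that group. Let $\Gamma(i)$ consist of the $j$ images of $i$.

If $|B|=k$, then any $t$ given indices all land in $B$ under a given map with probability at most $(jk/W)^t$. Put $k'=\lfloor k/2\rfloor+1$. Take a union bound over $B$, over $k'$ indices, and over four groups per index. For $1\le k\le\zeta W$, the probability that (7) fails at size $k$ is at most
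$$\Big(\frac{eW}{k}\Big)^{2k'}\Big(\frac{2eW}{k}\Big)^{k'}\Big(\frac{j^2k}{W}\Big)^{4k'}=\Big(\frac{2e^3j^8k}{W}\Big)^{k'}\le4^{-k'}<2^{-k}.$$
These probabilities sum to less than one. **q.e.d.**

Consider *sites* $(t,i)$ in layers $t=0,\dots,W$, with $i\in[W]$. For $t\ge1$, the parents of $(t,i)$ are the sites $(t-1,i')$ with $i'\in\Gamma(i)$. Let $o=(W,1)$.

Given a set $\Phi$ of *faulty* sites, call a site *bad* if it is faulty or has at least four bad parents. All other sites are *good*. Let $\mathcal C$ be the set of sites from which $o$ is reached by a directed path of bad sites, endpoints included. Thus $\mathcal C=\emptyset$ if $o$ is good. Put $\tau=(W+1)2^{-W}$.

**Lemma 5.** *For every $\varepsilon'\in(0,1/2)$ there is $q>0$, independent of $W$, with the following property. If $\Phi$ is random and $\mathbb P(A\subseteq\Phi)\le q^{|A|}$ for every set $A$ of sites, then*
$$\mathbb P(|\mathcal C|\ge k)\le(\varepsilon')^k+\tau\qquad\text{for all }k\ge1.$$

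**Proof.** Take $q\le2^{-4/\zeta}$ with $2^{j+1}\sqrt q\le\varepsilon'/2$. The probability that some layer has more than $\zeta W/2$ faults is at most $(W+1)2^Wq^{\zeta W/2}\le\tau$. Outside this event, (7) and induction show that every layer has at most $\zeta W$ bad sites.

Let $\mathcal C_t$ be the part of $\mathcal C$ in layer $t$. A site of $\mathcal C_t\setminus\Phi$ has at least four parents in $\mathcal C_{t-1}$. So (7) gives $|\mathcal C_t\setminus\Phi|\le|\mathcal C_{t-1}|/2$, and also $\mathcal C_0\subseteq\Phi$. Summing over $t$ shows that at least half of $\mathcal C$ is faulty.

There are at most $2^{ji}$ possible sets $\mathcal C$ of size $i$: explore from $o$, and record for each member which of its parents are members. Each such set has $2^i$ subsets. Therefore
$$\mathbb P(|\mathcal C|\ge k)\le\tau+\sum_{i\ge k}\big(2^{j+1}\sqrt q\big)^i\le\tau+(\varepsilon')^k.$$
**q.e.d.**

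### C.3 The Diagram

Put $\varepsilon'=\varepsilon/3$ and take $q$ from Lemma 5. Choose $\eta>0$ so that $(3\eta)^{1/j^2}+\eta\le q$; in particular, $3\eta\le q$.

Place a copy of the gate of Lemma 3 at every site of layers $1,\dots,W$. Its inputs are the blocks of its parent sites. At each site of layer 0, place a block of $\ell$ table nodes, each having only $m_0$ private coins as parents. Choose $m_0$ so that the maximum of $2^{m_0}$ prior draws has expectation at least $1-\eta/\ell$.

The reward $Y$ is the first output bit at $o$, and it is the only observed node. The size of a site does not depend on $W$. So the diagram has bounded in-degree and $O(W^2)$ nodes.

### C.4 The Optimal Reward Is High

Let $J$ bound the number of coins at a site, and let $\mathcal G$ be the event
$$\max_i\mu_i\ge1-\eta/J\quad\text{and}\quad\min_i\mu_i\le\eta/J.$$
Choose $L$ so that $\mathbb P(\mathcal G)\ge1-\varepsilon'$. Note that $\mathbb P(\mathcal G)$ is a positive constant even for $L=2$. Condition on a value $\mu\in\mathcal G$.

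Give each coin a target value. In a sound gate, use the values from (G1). In layer 0, use values that select each node's largest entry. Elsewhere, use arbitrary values. Consider the action that assigns the item with the largest mean to coins with target 1, and the item with the smallest mean to coins with target 0.

Generate the output of each gate from its input, its coins, and one private uniform variable. By (G1), we can arrange that a sound gate with coins on target outputs $\mathbf 1$ whenever this variable is at most $1-\eta$ and at most three input blocks differ from $\mathbf 1$.

Declare a gate faulty if it is unsound, if one of its coins misses its target, or if its uniform variable exceeds $1-\eta$. Declare a site of layer 0 faulty if its block is not $\mathbf 1$.

Averaging also over the tables, faults are independent and each has probability at most $3\eta$. By induction, every good site outputs $\mathbf 1$. Lemma 5 gives
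$$\mathbb E[r(a^*,\theta_*)\mid\mu]\ge1-\varepsilon'-\tau\qquad\text{on }\mathcal G.\tag{8}$$

### C.5 The Learner's Reward Is Low

We apply Lemma 2, where $\theta^0$ is the set of entries of layer 0 and $\theta^1$ is the set of entries of the gates. Fix $\theta^1$ and all coin values $c$. We allow $c$ to depend on $\theta^1$.

Let $G(x)$ be the probability that $Y=1$ when layer 0 has value $x$. Then $F(c)$ is the expectation of $G(x)$ given $\theta^0$. Each node of layer 0 reads one independent entry with mean $b$. So, averaged over $\theta^0$, the value $x$ has law $\nu^{\otimes W}$. If $x'$ is an independent copy of $x$, Jensen's inequality gives
$$\mathbb E_0F(c)=\mathbb EG(x),\qquad\mathbb E_0|F(c)-\mathbb E_0F(c)|\le\mathbb E|G(x)-G(x')|.\tag{9}$$

*Coupling.* Run two copies of the gates, starting from $x$ and from $x'$, and call their rewards $Y$ and $Y'$. At each gate $v$, the copies share a block $U_v\sim\nu$, a flag that is on with probability $1-\eta$, and a uniform variable. All of these are independent.

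Suppose that the output law $P$ at the current input satisfies $P\ge(1-\eta)\nu$. The gate then outputs $U_v$ if the flag is on, and otherwise samples from $(P-(1-\eta)\nu)/\eta$ using the uniform variable. At all other inputs, it samples from $P$ using the uniform variable. Each copy has the correct law, and equal inputs give equal outputs.

*Faults.* Layer 0 has no faults. Declare a gate faulty if it is unsound, if its flag is off, or if the tuple of its parents' blocks $U$ lies in its set $E_c$. In layer 1, the last condition means that its input from $x$ or its input from $x'$ lies in $E_c$.

By (G2) and induction, every good gate $v$ outputs $U_v$ in both copies. Indeed, above layer 1 its actual input differs from the tuple of its parents' blocks $U$ only at bad parents, of which there are at most three.

It follows that $\mathbb P(Y=1)\le b+\mathbb P(|\mathcal C|\ge1)$. If $\mathcal C$ does not meet layer 1, every parent of a site in $\mathcal C$ is either in $\mathcal C$ or a good gate. Induction over the layers then gives $Y=Y'$. Meeting layer 1 requires $|\mathcal C|\ge W$. Thus, given $\theta^1$,
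$$\mathbb EG(x)\le b+\mathbb P(|\mathcal C|\ge1),\qquad\mathbb E|G(x)-G(x')|\le\mathbb P(|\mathcal C|\ge W).\tag{10}$$

*Fault probabilities.* Let $Z$ be the set of unsound gates. Given $\theta^1$, a site outside $Z$ is faulty with probability at most $3\eta$. Sites with pairwise disjoint parent sets fail independently, and each site shares a parent with at most $j(j-1)$ others.

Every set $A$ therefore contains at least $|A\setminus Z|/j^2$ sites outside $Z$ that fail independently. With $q_0=(3\eta)^{1/j^2}$, we obtain
$$\mathbb P(A\subseteq\Phi\mid\theta^1)\le q_0^{|A\setminus Z|}.$$
The right side does not depend on $c$. Gates are unsound independently, each with probability at most $\eta$. Hence $\mathbb P(A\subseteq\Phi)\le(q_0+\eta)^{|A|}\le q^{|A|}$, however $c$ depends on $\theta^1$.

Let $c$ attain the maximum in $M$, and then the maximum in $\delta$. By (9), (10), and Lemma 5,
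$$\mathbb EM\le b+\varepsilon'+\tau,\qquad\mathbb E\delta\le2^{-W}+\tau.$$
For large $W$ and $n\le2^{W/2}$, Lemma 2 bounds the expected total reward, given any $\mu$, by $(b+\varepsilon)n$. Taking the largest admissible $W=\Theta(\sqrt N)$ proves the second claim of the theorem.

By (8), $\mathbb E\,r(a^*,\theta_*)\ge(1-\varepsilon')(1-\varepsilon'-\tau)\ge1-\varepsilon$ for large $W$, which is the first claim. Finally, for $L=2$, the conditional regret is at least $(1-b-2\varepsilon)n$ on $\mathcal G$ and is nonnegative elsewhere. **q.e.d.**

## D. Proof for Theorem 3

### D.1 Upper Bound

Given the parameters and the action, the parents of a node in a tree are independent. Hence $p_v=\mathbb P(v=1)$ is a multi-affine function of the parents' means, and it is 1-Lipschitz in each of them.

Let $I_v$ be the smallest interval containing the achievable values of $p_v$. For a table node, $I_v$ is the image of the product of its parents' intervals, and its endpoints are attained at corners. Set
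$$\gamma=\frac{\varepsilon}{4N},\qquad D=\Big\lceil\frac{\log\gamma}{\log0.91}\Big\rceil,\qquad\sigma=\gamma^22^{-(\Delta+2)D},$$
$$Q=N(L+2^\Delta),\qquad m=\big\lceil2(\sigma\gamma)^{-2}\log(8Q/\varepsilon)\big\rceil.$$

**Step 1: deep decisions barely affect the optimum.** Freeze to item 1, one at a time, all decisions whose coins have depth greater than $D$. One such change affects only the intervals on the path from that coin to $Y$. Condition on $\mu$ and on all tables off this path.

At a table node on the path, write the mean as $(1-z)g_0(y)+zg_1(y)$. Here $z$ is the mean of the parent on the path, and $y$ ranges over the fixed product of the other parents' intervals. The functions $g_0$ and $g_1$ use disjoint entries, so they are independent.

Let $\varphi^+(z)$ and $\varphi^-(z)$ be the maximum and minimum of this mean over $y$. Let $y_i^+$ maximize $g_i$ and let $y_i^-$ minimize it, with both chosen as functions of $g_i$ alone.

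The function $\varphi^+$ is convex. It lies above the line given by $y_1^+$, with equality at $z=1$, and above the line given by $y_0^+$, with equality at $z=0$. Its slopes therefore lie between $g_1(y_0^+)-1$ and $1-g_0(y_1^+)$. Applying the same argument to the concave function $\varphi^-$, we see that both are Lipschitz with constant
$$\Lambda=\max\{1-g_0(y_1^+),\ 1-g_1(y_0^+),\ g_0(y_1^-),\ g_1(y_0^-)\}.$$
So the Hausdorff distance between the old and new intervals is multiplied by at most $\Lambda$ at this node.

Given the point at which it is evaluated, each of the four variables in $\Lambda$ is a convex combination of independent uniform variables. It is therefore symmetric about $1/2$, with variance at most $1/12$. Bounding the largest positive deviation by the root of the sum of their squares gives
$$\mathbb E\Lambda\le\tfrac12+\sqrt{4/24}<0.91.$$

The constants $\Lambda$ along the path are conditionally independent. Each freeze thus lowers the expected optimum by at most $0.91^D\le\gamma$. All freezes together cost at most $\varepsilon/4$. From now on, $I_v$ refers to the frozen problem.

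**Step 2: shallow nodes are visible.** Let $v$ have depth at most $D$. The expected reward of a padded partial action at $v$ is an affine function of $p_v$. Its slope $\lambda_v$ is a product of at most $D$ factors $g_1(y)-g_0(y)$, where each $y$ is determined by the padding.

Given $\mu$ and the tables off the path, these factors are independent. Each contains an independent uniform entry with coefficient at least $2^{-(\Delta-1)}$, so it lies in $[-x,x]$ with probability at most $2^\Delta x$. Consequently,
$$\mathbb E|g_1(y)-g_0(y)|^{-1/2}\le\int_0^\infty\min(1,2^\Delta x^{-2})\,dx=2^{1+\Delta/2}.$$
By Markov's inequality, $\mathbb P(|\lambda_v|\le\sigma)\le\sqrt\sigma\,2^{(1+\Delta/2)D}=\gamma$. So all these slopes exceed $\sigma$ in absolute value, except with probability at most $\varepsilon/4$.

**Step 3: errors add.** The algorithm tests at most $Q$ candidates, each with fresh samples. By Hoeffding's inequality, all averages are within $\sigma\gamma/2$ of their expectations, except with probability at most $\varepsilon/4$.

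Suppose that neither exceptional event occurs. Whatever the sign of $\lambda_v$, the two stored values of $p_v$ are within $\gamma$ of the largest and smallest values among the candidates.

Let $e_v$ be the Hausdorff distance between $I_v$ and the interval spanned by the stored values. The Lipschitz property gives $e_v\le\gamma+\sum_{u\in\mathsf{par}(v)}e_u$, where $e_u=0$ for decision nodes and nodes deeper than $D$. Since $\lambda_Y=1$, the final action is within $N\gamma=\varepsilon/4$ of the frozen optimum.

The four losses of $\varepsilon/4$ give $R_B(n)\le\varepsilon n+Qm$. Since $D=O(\log(2N/\varepsilon))$, the term $Qm$ has the stated form. The last assertion of part (a) follows from $N\le d+1$ and $2^\Delta\le\max(d,2)$. **q.e.d.**

### D.2 Lower Bound

Let $j\to\infty$, $h=\lfloor j/(4\log_2j)\rfloor$, and $L=2^j$. Take a complete $j$-ary tree of table nodes with height $h$, and give each table node $j$ additional private coins as parents. There are at most $2^{1+j/4}$ table nodes, so $2^j\le s\le2^{3j}$.

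**The optimal reward is high.** At each table node, target the coin values that maximize its entry when all of its table parents equal one. Use the two extreme items to aim at these targets.

The maximum of $2^j$ uniform variables has expectation $1-1/(2^j+1)$. This applies to both the selected entries and the best item, and symmetrically to the worst item. A union bound over table nodes and coins gives
$$\mathbb E\,r(a^*,\theta_*)\ge1-2^{1+j/4}(j+1)2^{-j}=1-o(1).$$

**The learner's reward is low.** Apply Lemma 2, with $\theta^0$ the entries of the table nodes of height zero. Code nodes as $\pm1$.

For a higher node and fixed values of its coins, expand its conditional mean as $\sum_Tg(T)\chi_T$ in its $j$ table parents. Each $g(T)$ is an average of $2^j$ independent uniform variables on $[-1,1]$. Put $\kappa=2^{-0.45j}$. By Hoeffding's inequality, $|g(T)|\le\kappa$ for all these nodes, coin values, and sets $T$, except with probability at most
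$$2^{3j+1}\exp(-2^{0.1j}/2)=o(2^{-j^2}).$$

Fix such tables $\theta^1$ and any coin values $c$. Let $z_v\in[-1,1]$ be the mean of table node $v$, viewed as a random variable through $\theta^0$. At height zero, $z_v$ has expectation 0 and variance $1/3$.

Suppose that the table parents $u$ of $v$ satisfy $|\mathbb E_0z_u|\le1/j$ and $\operatorname{Var}z_u\le V\le1/3$. These variables are independent. Re-expand
$$z_v=\sum_Sb_S\prod_{u\in S}(z_u-\mathbb E_0z_u),\qquad|b_S|\le\kappa(1+1/j)^j\le e\kappa.$$
For large $j$, this gives $|\mathbb E_0z_v|\le e\kappa\le1/j$ and
$$\operatorname{Var}z_v\le e^2\kappa^2\big((1+V)^j-1\big)\le e^2\kappa^2j(4/3)^{j-1}V\le2^{-j/3}V.$$

By induction, $M\le1/2+1/(2j)$ and $\delta\le2^{-jh/6}$ outside the exceptional event. By Lemma 2, every algorithm earns at most $(1/2+o(1))n$ in expectation for $n\le2^{jh/7}$. Since $jh=\Omega(\log^2s/\log\log s)$, part (b) follows. **q.e.d.**
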